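\documentclass[reqno,11pt]{article}
\usepackage{amssymb,amsthm,amsmath,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\numberwithin{equation}{section}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\var}{\mathrm{var}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{The sum of the correlations in an alternating service queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The waiting times of a server who alternates between two service points satisfy $W_{n+1}=\max\{0,X_{n+1}-W_n\}$, and their correlations alternate in sign. We ask how far these correlations can cancel. Let the $X_n$ be i.i.d., with a non-constant positive part of finite variance and coefficient of variation $\gamma$. We show that the stationary covariances at lags $k\ge1$ add up to $-\frac12\e[(\min\{W,W'\}-\e[W])^2]$, where $W$ and $W'$ are independent steady-state waiting times. Relative to independent sampling, the asymptotic variance of the sample mean is reduced by a factor between $1+1/(12\gamma^2)$ and $1+2/\gamma^2$, and both bounds are sharp for every $\gamma$. We also prove that $W$ dominates a uniform variable in the convex order, and that its distribution determines the whole stationary process, which is not so for Lindley's recursion.
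\end{abstract}

\section{Introduction}
Consider a server who attends two service points in turn, each with an unlimited supply of customers. The $n$-th customer needs a preparation time $B_n$, which does not involve the server, followed by a service time $A_n$. A new preparation begins at a service point when the server leaves it. The time $W_n$ that the server waits for the $n$-th customer then satisfies
\begin{equation}\label{rec}
W_{n+1}=\max\{0,X_{n+1}-W_n\},\qquad X_{n+1}=B_{n+1}-A_n,\quad n\ge1.
\end{equation}
We take the $X_n$ to be i.i.d.\ copies of a random variable $X$, independent of $W_1\ge0$. Only the positive part $Y=X^+$ matters, and we assume throughout that
\begin{equation}\label{ass}
Y\text{ is not almost surely constant and }\e[Y^2]<\infty.
\end{equation}
Every distribution on $[0,\infty)$ occurs as that of $Y$: take $A_n=0$.

Recursion \eqref{rec} differs from Lindley's recursion in the sign of $W_n$. It arises in the study of two-carousel systems by Park, Park and Foley~\cite{park}, and its steady state is analysed in \cite{vlasiou,va}. Multipliers other than $-1$ and Markov modulation have since been treated by transform methods, under rationality assumptions; see \cite{blmp,dimitriou}. The work closest to ours is that of Vlasiou and Zwart~\cite{vz} on the covariances $c(k)=\cov[W_1,W_{1+k}]$. For $0<\p[X>0]<1$ they prove that $(-1)^kc(k)\ge0$ and that $c(k)$ decays geometrically. They compute $c(k)$ for exponential preparation times and outline the computation for Erlang ones.

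Their motivation is the accuracy of a simulation. For the stationary process this is governed by
\begin{equation}\label{sigma}
\sigma^2=\lim_{n\to\infty}\frac1n\var[W_1+\dots+W_n]=\var[W]+2\sum_{k=1}^\infty c(k),
\end{equation}
where $W$ is the steady-state waiting time. Since the terms alternate in sign, it is natural to ask how much cancellation there is in this series. How much is guaranteed, how much is possible, and can it be complete? The decay estimate in \cite{vz} does not settle this, as it ignores the signs and its rate $\p[X>0]$ can be arbitrarily close to one. We are not aware of earlier work on these questions.

It turns out that the series can be summed without finding any of its terms. If $W'$ is an independent copy of $W$, then under \eqref{ass}
\[
\sigma^2=\cov\bigl[W,|W-W'|\bigr],\qquad
\sum_{k=1}^\infty c(k)=-\frac12\,\e\bigl[(\min\{W,W'\}-\e[W])^2\bigr].
\]
Thus the accuracy of a long run can be read from its histogram, with the order of the observations forgotten. From this identity we obtain our main result. If $\gamma^2=\var[Y]/\e[Y]^2$, then
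\[
1+\frac1{12\gamma^2}\le\frac{\var[W]}{\sigma^2}\le1+\frac2{\gamma^2},
\]
and neither bound can be improved for any $\gamma>0$. We also show that $\var[Y]/20\le\sigma^2\le\var[Y]$. We have not found the best constant in place of $1/20$, but we prove that it is less than $0.093$.

Two known ideas underlie the identity. One is the use of Poisson's equation to compute asymptotic variances, as Glynn~\cite{glynn} does for the $\mathrm{M/G/1}$ queue. The other comes from maximum weight matchings, where \eqref{rec} is the basic recursion on a path and the gain from an edge has the symmetric form $(Y-w-w')^+$; see \cite{as,gns}. This symmetry lets us solve Poisson's equation in terms of the distribution of $W$. The bounds also need a property of that distribution: no interval carries more mass than the interval of the same length that starts at zero.

The paper is arranged as follows. Section~\ref{s:qual} proves this property and shows that the distribution of $W$ determines that of $Y$. Section~\ref{s:exact} contains the identity and the bounds, which we contrast with Lindley's recursion in Section~\ref{s:lindley}. In Section~\ref{s:det} we study nearly deterministic input and use it to prove sharpness.

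\section{Qualitative properties of the steady state}\label{s:qual}
Write $Y_n=X_n^+$, so that $W_{n+1}=(Y_{n+1}-W_n)^+$. We begin with a version of the coupling in \cite{vlasiou,vz} that also covers the case $\p[X>0]=1$.

Choose $0\le a<b$ with $\p[Y\le a]>0$ and $\p[Y\ge b]>0$. If $Y_i\ge b$ and $Y_{i+1}\le a$, then
\[
W_{i+1}\le\min\{a,(W_{i-1}-(b-a))^+\}.
\]
A run of at least $1+a/(b-a)$ such pairs therefore ends with a zero waiting time. Hence there are $\ell\ge1$ and $\delta>0$ such that a block of $\ell$ inputs sends every initial state to zero with probability at least $\delta$. By Doeblin's condition there is a unique stationary distribution, and the stationary process is ergodic.

After $k\ge1$ steps, two copies of the process with the same input both lie in $[0,Y_{k+1}]$, and they differ with probability at most $(1-\delta)^{\lfloor k/\ell\rfloor}$. For every $1$-Lipschitz function $\phi$, the Cauchy--Schwarz inequality thus gives
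\begin{equation}\label{coupling}
\sup_{w\ge0}\bigl|\e[\phi(W_{1+k})\mid W_1=w]-\e[\phi(W)]\bigr|\le\e[Y^2]^{1/2}(1-\delta)^{\lfloor k/\ell\rfloor/2}.
\end{equation}
From now on $c(k)$ refers to the stationary process. Since $W$ is stochastically smaller than $Y$, it has finite variance. By \eqref{coupling} the $c(k)$ are absolutely summable, which justifies \eqref{sigma}.

Let $F$ be the distribution function of $W$ and let $m=\e[W]$. The generic variables $W,W',Y,Y'$ are always independent, a prime denoting a copy. From $W_{n+1}\le Y_{n+1}\le W_n+W_{n+1}$ we get
\begin{equation}\label{mean}
0<\tfrac12\e[Y]\le m\le\e[Y].
\end{equation}

\subsection{The shape of the distribution}
We write $V\le_{\rm cx}\tilde V$ if $\e[\phi(V)]\le\e[\phi(\tilde V)]$ for all convex $\phi$. For variables with the same finite mean, this holds if and only if, for every $r\in(0,1)$, the integral over $(0,r)$ of the quantile function of $V$ is at least that of $\tilde V$; see \cite[Section 3.A]{ss}.

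\begin{theorem}\label{th:shape}
For all $x,y\ge0$,
\begin{equation}\label{subadd}
\p[x\le W\le x+y]\le\p[W\le y].
\end{equation}
Moreover, for $j\ge1$ let $Z_j$ be the minimum of $j$ independent copies of $W$, and let $U_j$ be the minimum of $j$ independent uniform variables on $(0,1)$. Then
\begin{equation}\label{cx}
U_j/\e[U_j]\le_{\rm cx}Z_j/\e[Z_j].
\end{equation}
In particular, $2mU_1\le_{\rm cx}W$ and $\e[Z_2^2]\ge\frac32\e[Z_2]^2$.
\end{theorem}

\begin{proof}
Fix $y\ge0$ and put $\psi(x)=\p[x\le W\le x+y]$ for real $x$. Clearly $\psi(x)\le F(y)$ if $x\le0$. If $x>0$, stationarity gives
\[
\psi(x)=\p[x\le Y-W\le x+y]=\e[\psi(Y-y-x)].
\]
Let $S_1=x>0$ and $S_{n+1}=Y_{n+1}-y-S_n$, and let $\tau$ be the first $n$ with $S_n\le0$. The sequence $S_1,S_3,S_5,\dots$ is a non-degenerate symmetric random walk, so $\tau<\infty$ almost surely. As $\psi(S_{n\wedge\tau})$ is a bounded martingale, $\psi(x)=\e[\psi(S_\tau)]\le F(y)$. This is \eqref{subadd}.

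Next let $Q(u)=\inf\{x:F(x)\ge u\}$. We claim that
\begin{equation}\label{super}
Q(u+v)\ge Q(u)+Q(v),\qquad u,v>0,\quad u+v<1.
\end{equation}
This is trivial if $Q(v)=0$. Otherwise, for $0\le y<Q(v)$, \eqref{subadd} yields
\[
F(Q(u)+y)\le\p[W<Q(u)]+F(y)<u+v,
\]
so that $Q(u+v)>Q(u)+y$. Letting $y\uparrow Q(v)$ proves the claim.

We now use an averaging argument for superadditive functions, cf.\ Bruckner and Ostrow~\cite{bo}. By \eqref{super},
\[
\int_0^tQ(u)\,du=\frac12\int_0^t\bigl(Q(u)+Q(t-u)\bigr)\,du\le\frac{tQ(t)}2.
\]
Differentiation shows that $t^{-2}\int_0^tQ(u)\,du$ is non-decreasing. Consequently,
\begin{equation}\label{average}
\int_0^sQ(u)\,du\le\frac{Q(t)}t\int_0^su\,du,\qquad0<s\le t<1.
\end{equation}
Let $g(u)=j(1-u)^{j-1}$ be the density of $U_j$, and put
\[
N(t)=\int_0^tQ(u)g(u)\,du,\qquad D(t)=\int_0^tu\,g(u)\,du.
\]
Since $g$ is non-increasing, its restriction to $(0,t]$ is a non-negative mixture of the indicators of $(0,s]$ with $s\le t$. So \eqref{average} gives $tN(t)\le Q(t)D(t)$, which says that $(N/D)'\ge0$ almost everywhere. The ratio is locally absolutely continuous, and hence $N(t)/N(1)\le D(t)/D(1)$.

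Finally, $Z_j$ is distributed as $Q(U_j)$. Therefore $N(t)$ and $D(t)$ are the integrals of the quantile functions of $Z_j$ and $U_j$ over $(0,\p[U_j\le t])$, and \eqref{cx} follows. For the last assertion, note that $\e[U_2]=1/3$ and $\e[U_2^2]=1/6$.
\end{proof}

Thus $\var[W]\ge m^2/3$, however small the variance of $Y$ may be.

\subsection{An integral equation}
For exponential preparation times, the covariance function found in \cite{vz} depends only on the parameters of $F$. We show that $F$ always determines the covariance function, and more. Stationarity can be written as
\begin{equation}\label{inteq}
\int_{[0,\infty)}h(x+w)\,dF(w)=1-F(x),\qquad x>0,
\end{equation}
with $h(x)=\p[Y>x]$. We regard $F$ as known and $h$ as the unknown.

\begin{theorem}\label{th:ident}
The function $h(x)=\p[Y>x]$ is the only solution of \eqref{inteq} in $L^2(0,\infty)$. Hence, among inputs satisfying \eqref{ass}, the distribution of $W$ determines that of $Y$, and with it the law of the stationary process $\{W_n\}$.
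\end{theorem}

\begin{proof}
The function $\p[Y>x]$ is bounded and integrable, so it lies in $L^2(0,\infty)$. Extend the real functions in this space by zero to $(-\infty,0]$, and define three contractions on it by
\[
Tf(x)=\e[f(x-W)],\qquad T^*f(x)=\e[f(x+W)],\qquad\Gamma f(x)=\e[f(Y-x)],\qquad x>0.
\]
We must show that $T^*$ is injective.

Consider $g(x)=\e[f(W-x)]$ on the whole line. Its Fourier transform has the same modulus as that of $Tf$, so its norm in $L^2(\mathbb R)$ is $\|Tf\|$. For $x<0$ we have $g(x)=T^*f(-x)$. For $x>0$, stationarity gives
\[
g(x)=\e[f((Y-W)^+-x)]=\e[f(Y-x-W)]=\Gamma Tf(x).
\]
Therefore
\begin{equation}\label{energy}
\|Tf\|^2=\|T^*f\|^2+\|\Gamma Tf\|^2.
\end{equation}

Next we show that $\|\Gamma u\|=\|u\|$ only if $u=0$. Write $\Gamma u=\e[R_Yu]$, where $R_yu(x)=u(y-x)$ for $x>0$. Note that $\|R_yu\|=\|u1_{(0,y)}\|\le\|u\|$. If $\|\Gamma u\|=\|u\|$, then
\[
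\e\|R_Yu-\Gamma u\|^2=\e\|R_Yu\|^2-\|\Gamma u\|^2\le0.
\]
As $Y$ is not constant, there are $y\ne y'$ with $R_yu=R_{y'}u=\Gamma u$. These functions have norm $\|u\|$, so $u$ vanishes outside $(0,\min\{y,y'\})$. It follows that $u(y-x)=u(y'-x)$ for almost all real $x$. Thus $u$ is periodic and square integrable, and $u=0$.

If now $T^*f=0$, then \eqref{energy} forces $Tf=0$. The Laplace transform of $Tf$ at $s>0$ is that of $f$ multiplied by $\e[e^{-sW}]>0$. Hence $f=0$.
\end{proof}

\section{Exact results for general distributions}\label{s:exact}
By Theorem~\ref{th:ident}, $\sigma^2$ is some functional of $F$. We first identify this functional and then bound it.

\subsection{The sum of the covariances}
For real $w$ define
\[
G(w)=\e[(w-W)^+]=\int_{-\infty}^wF(x)\,dx,\qquad K(w)=\e[(W-w)^+].
\]
The function $G$ is convex and $1$-Lipschitz, and it vanishes on $(-\infty,0]$. Furthermore,
\begin{equation}\label{GK}
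G(w)-K(w)=w-m,\qquad G(w)+K(w)=\e|w-W|.
\end{equation}
For $w,w'\ge0$ we have $((Y-w)^+-w')^+=(Y-w-w')^+=((Y-w')^+-w)^+$. Replace $w'$ by $W$ and recall that $(Y-W)^+$ is distributed as $W$. This gives
\begin{equation}\label{poisson}
\e[G(W_{n+1})\mid W_n=w]=\e[G(Y-w)]=K(w)=G(w)-(w-m),\qquad w\ge0.
\end{equation}
In other words, $G$ solves Poisson's equation for the waiting time.

\begin{theorem}\label{th:sum}
Under \eqref{ass},
\begin{equation}\label{three}
\sigma^2=\cov\bigl[W,|W-W'|\bigr]=\e[G(W)^2]-\e[K(W)^2]=\e\bigl[\var[G(Y-W)\mid W]\bigr],
\end{equation}
and
\begin{equation}\label{delta}
\Delta:=\var[W]-\sigma^2=-2\sum_{k=1}^\infty c(k)=\e\bigl[(\min\{W,W'\}-m)^2\bigr].
\end{equation}
\end{theorem}

\begin{proof}
Put $t_k=\cov[W_1,G(W_{1+k})]$. By \eqref{poisson} and the Markov property, $c(k)=t_k-t_{k+1}$ for $k\ge0$, and $t_1=\cov[W,K(W)]$. By \eqref{coupling}, $t_k\to0$. Hence
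\[
\sigma^2=\sum_{k\ge0}c(k)+\sum_{k\ge1}c(k)=t_0+t_1=\e\bigl[(W-m)(G(W)+K(W))\bigr].
\]
In view of \eqref{GK}, this equals each of the first two expressions in \eqref{three}. For the third, observe that $G(Y-W)$ is distributed as $G(W)$, and that its conditional mean given $W$ is $K(W)$.

Now let $V=W-m$ and $V'=W'-m$. By symmetry,
\[
\sigma^2=\tfrac12\e\bigl[(V+V')|V-V'|\bigr]=\tfrac12\e\bigl[\max\{V,V'\}^2-\min\{V,V'\}^2\bigr].
\]
Subtracting this from $\var[W]=\frac12\e[\max\{V,V'\}^2+\min\{V,V'\}^2]$ gives \eqref{delta}.
\end{proof}

As a check, let the preparation times be exponential with rate $\mu$, and let $\alpha$ be the Laplace--Stieltjes transform of the service time. By \cite{vz}, $W$ is exponential with rate $\mu$ with probability $r=2\alpha(\mu)/(2+\alpha(\mu))$, and is zero otherwise. Then \eqref{delta} gives $\Delta=r^2(\frac32-r)/\mu^2$. This agrees with the formula $c(k)=r(\frac32-r)\mu^{-2}(-\alpha(\mu)/2)^k$, $k\ge1$, of that paper.

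Theorem~\ref{th:sum} also provides an estimator of $\sigma^2$ that needs neither batches nor regeneration cycles.

\begin{corollary}
Let $W_{(1)}\le\dots\le W_{(n)}$ be the first $n$ waiting times in increasing order, and let $\overline W_n$ be their mean. For any initial state, almost surely,
\[
\frac1{n^2}\sum_{i=1}^n(2i-n-1)\bigl(W_{(i)}-\overline W_n\bigr)^2\longrightarrow\sigma^2.
\]
\end{corollary}

\begin{proof}
The left-hand side is $\frac12\e[\max\{V,V'\}^2-\min\{V,V'\}^2]$, computed for the empirical distribution in place of $F$. By the ergodic theorem and the coupling, this distribution converges almost surely to $F$, both weakly and in second moment. The functional is continuous under such convergence.
\end{proof}

\subsection{Bounds for the variance of the sample mean}
Recall that $\gamma^2=\var[Y]/\e[Y]^2$. The following theorem is the main result of the paper.

\begin{theorem}\label{th:bounds}
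Under \eqref{ass},
\begin{gather}
-m^2\le\sum_{k=1}^\infty c(k)\le-\frac{m^2}6,\label{b1}\\
\frac{\var[Y]}{20}\le\frac{\gamma^2m^2}5\le\sigma^2\le\var[Y],\label{b2}\\
1+\frac1{12\gamma^2}\le\frac{\var[W]}{\sigma^2}\le1+\frac2{\gamma^2}.\label{b3}
\end{gather}
Both constants in \eqref{b1}, and the constant $1$ in the upper bound of \eqref{b2}, are best possible. For every $\gamma>0$, the bounds in \eqref{b3} are the infimum and the maximum of $\var[W]/\sigma^2$ over all $Y\ge0$ with coefficient of variation $\gamma$.
\end{theorem}

We prove the inequalities here and the assertions on sharpness in Section~\ref{ss:sharp}. We need the known fact that a convex transformation fixing the origin does not decrease the coefficient of variation, and include its short proof.

\begin{lemma}\label{lem:cv}
If $\phi:[0,\infty)\to[0,\infty)$ is convex and Lipschitz with $\phi(0)=0$, then
\[
\var[\phi(Y)]\ge\gamma^2\,\e[\phi(Y)]^2.
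\]
\end{lemma}

\begin{proof}
The functions $y$ and $\phi(y)/y$ are non-decreasing on $(0,\infty)$. They are therefore non-negatively correlated under the probability measure $y\,\p[Y\in dy]/\e[Y]$. This means that $\e[Y\phi(Y)]\,\e[Y]\ge\e[Y^2]\,\e[\phi(Y)]$, or
\[
\cov[Y,\phi(Y)]\ge\e[\phi(Y)]\,\var[Y]/\e[Y].
\]
Square both sides and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of \eqref{b1}--\eqref{b3}]
Let $z=\e[\min\{W,W'\}]$. By \eqref{delta} and the case $j=2$ of Theorem~\ref{th:shape},
\begin{equation}\label{Dlow}
\Delta\ge\tfrac32z^2-2mz+m^2=\tfrac32\bigl(z-\tfrac23m\bigr)^2+\tfrac13m^2\ge\tfrac13m^2.
\end{equation}
On the other hand, $\var[W]=\e[(G(W)-K(W))^2]$ by \eqref{GK}. Since $G\ge0$ and $0\le K(W)\le m$, \eqref{three} gives
\begin{equation}\label{Dup}
\Delta=2\e[K(W)^2]-2\e[G(W)K(W)]\le2\e[K(W)^2]\le2m^2.
\end{equation}
This proves \eqref{b1}.

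Consider now the last expression in \eqref{three}. As $G$ is $1$-Lipschitz, it is at most $\var[Y]$. For a lower bound, apply Lemma~\ref{lem:cv} to $\phi(y)=G(y-w)$ with $w\ge0$. Together with \eqref{poisson}, this yields
\begin{equation}\label{Slow}
\sigma^2\ge\gamma^2\,\e[K(W)^2].
\end{equation}
We use $2mU_1\le_{\rm cx}W$ twice. First, for $w\ge0$,
\[
K(w)\ge\e[(2mU_1-w)^+]=\frac{((2m-w)^+)^2}{4m}.
\]
Second, the square of the right-hand side is convex in $w$, so that
\[
\e[K(W)^2]\ge\frac{\e[((2m-W)^+)^4]}{16m^2}\ge m^2\,\e[(1-U_1)^4]=\frac{m^2}5.
\]
With \eqref{Slow} and \eqref{mean} we obtain \eqref{b2}. In particular, $\sigma^2>0$.

Finally, \eqref{Dup} and \eqref{Slow} give $\Delta\le2\sigma^2/\gamma^2$, while \eqref{Dlow}, \eqref{mean} and \eqref{b2} give
\[
\Delta\ge\frac{\e[Y]^2}{12}=\frac{\var[Y]}{12\gamma^2}\ge\frac{\sigma^2}{12\gamma^2}.
\]
Since $\var[W]/\sigma^2=1+\Delta/\sigma^2$, this is \eqref{b3}.
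\end{proof}

The mean of $n$ stationary waiting times has a squared relative standard error asymptotic to $\sigma^2/(nm^2)$. By \eqref{b2} and \eqref{mean}, $\gamma^2/5\le\sigma^2/m^2\le4\gamma^2$. Hence $\gamma$ alone fixes, to within a factor of $20$, the asymptotic run length needed for a given relative precision.

\section{A comparison with Lindley's recursion}\label{s:lindley}
Let $W^L_{n+1}=\max\{0,X_{n+1}+W^L_n\}$ be stationary, with $\e[X]<0$ and $\p[X>0]>0$. We mark its characteristics with the letter $L$ and suppose that $\sigma_L^2$ is finite.

\subsection{The steady-state distribution}
The variable $W^L$ is a geometric sum of ladder heights. It is therefore new worse than used (see Brown~\cite{brown}), and dominates the exponential variable of the same mean in the convex order. Theorem~\ref{th:shape} is the counterpart for \eqref{rec}, with the uniform distribution in the role of the exponential.

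Theorems~\ref{th:ident} and~\ref{th:sum} have no counterpart for general increments. Keep each $X_n$ with probability $\theta\in(0,1)$, independently, and replace it by zero otherwise. This leaves the distribution of $W^L$ unchanged. The covariance at lag $k$ becomes $\sum_j\binom kj\theta^j(1-\theta)^{k-j}c^L(j)$, and summing over $k$ shows that $\sigma_L^2+\var[W^L]$ is divided by $\theta$. So one steady-state distribution is compatible with arbitrarily large asymptotic variances.

\subsection{The variance of the sample mean}
Daley~\cite{daley} showed that $c^L(k)\ge0$, so that $\sigma_L^2\ge\var[W^L]$. By \eqref{b3} the strict opposite inequality holds for \eqref{rec}. For the $\mathrm{M/M/1}$ queue with unit mean service time and load $\rho$, the quantity $\sigma_L^2$ grows like $(1-\rho)^{-4}$ as $\rho\uparrow1$, although $\var[X]$ stays bounded; see \cite{daley,whitt}. By \eqref{b2}, the alternating service queue has no regime of this kind. Its $\sigma^2$ is of the order of $\var[Y]$ however slowly the correlations decay.

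\section{Nearly deterministic input}\label{s:det}
By \eqref{b3}, the cancellation is strongest when $\gamma$ is small. We now find the exact asymptotics for a class of such inputs.

\subsection{The limiting distribution and variance}
We consider a sequence of models and suppress its index. In each model, $Y=0$ with probability $q\ge0$ and $Y=1+\xi$ otherwise, where $\xi\ge-1$ has mean zero and variance $v>0$. We assume that
\begin{equation}\label{regime}
v\to0,\qquad2q/v\to\kappa^2\in[0,\infty),\qquad\xi^2/v\text{ is uniformly integrable}.
\end{equation}
Let $V_\kappa$ have the density $\kappa\cosh(\kappa(x-\frac12))/(2\sinh(\kappa/2))$ on $[0,1]$, which is read as the uniform density if $\kappa=0$. Let $F_\kappa$ be its distribution function, and put $G_\kappa(x)=\int_{-\infty}^xF_\kappa(u)\,du$.

\begin{theorem}\label{th:limit}
Under \eqref{regime}, $W$ converges to $V_\kappa$ in distribution and in second moment, and
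\[
\frac{\sigma^2}{\var[Y]}\longrightarrow r(\kappa)=\frac{\frac23+\kappa^2\,\e[G_\kappa(V_\kappa)^2]}{2+\kappa^2}.
\]
In particular, if $\kappa=0$, then the limiting distribution is uniform and $\sigma^2/\var[Y]\to1/3$.
\end{theorem}

\begin{proof}
We have $Y\to1$ in mean square, and $W$ is stochastically smaller than $Y$. So $W^2$ is uniformly integrable. Every subsequential limit $V$ of $W$ takes values in $[0,1]$ and, by stationarity, is distributed as $1-V$.

We first show that the truncation at zero has little effect. Put $I=(W-Y)^+$, so that $Y-W=(Y-W)^+-I$. As in Kingman's moment argument \cite{kingman}, we equate the first two moments of the two sides. This gives $\e[I]=2m-\e[Y]$ and $\e[I^2]=\e[Y^2]-2m\e[Y]$, whence
\[
\e[I^2]+\e[Y]\,\e[I]=\var[Y]=(1-q)(v+q)=O(v).
\]
Let $J=(W-1-\xi)^+$, with $\xi$ independent of $W$. Then $(1-q)\e[J]\le\e[I]=O(v)$, so $J/\sqrt v\to0$ in probability. Also, $J$ is stochastically smaller than $(\xi'-\xi)^+$, where $\xi'$ is an independent copy of $\xi$. So $J^2/v$ is uniformly integrable, and $\e[J^2]=o(v)$.

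Fix $\omega=2\pi k$, with $k$ a positive integer. Since $\cos\omega x$ is even and has period one,
\[
\cos\bigl(\omega(1+\xi-W)^+\bigr)-\cos\bigl(\omega(W-\xi)\bigr)=1-\cos\omega J\in[0,\omega^2J^2/2].
\]
Moreover, \eqref{regime} implies that $\e[e^{i\omega\xi}]=1-\omega^2v/2+o(v)$. Stationarity now gives
\[
\e[\cos\omega W]=q+(1-q)(1-\omega^2v/2)\,\e[\cos\omega W]+o(v).
\]
Hence $\e[\cos\omega V]=\kappa^2/(\kappa^2+\omega^2)$, and $\e[\sin\omega V]=0$ by symmetry. These are the Fourier coefficients of $V_\kappa$. Thus $V$ and $V_\kappa$ have the same distribution modulo one. As this distribution has no atom at zero, $V$ is distributed as $V_\kappa$. This proves the first assertion, and it follows that $F\to F_\kappa$ uniformly.

By \eqref{three} we have $\sigma^2=\frac12\e[(G(Y-W)-G(Y'-W))^2]$. Since $G(-W)=0$, this becomes
\[
\sigma^2=q(1-q)\,\e[G(1+\xi-W)^2]+\tfrac12(1-q)^2\,\e\bigl[(G(1+\xi-W)-G(1+\xi'-W))^2\bigr].
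\]
In the first expectation, $G\to G_\kappa$ locally uniformly and the integrand is at most $(1+\xi)^2$. So it tends to $\e[G_\kappa(1-V_\kappa)^2]=\e[G_\kappa(V_\kappa)^2]$. For the second, recall that $G$ is the integral of $F$, so that
\[
G(1+\xi-W)-G(1+\xi'-W)=(\xi-\xi')\bigl(F_\kappa(1-W)+\eta\bigr),
\]
where $|\eta|\le1$ and $\eta\to0$ in probability. By uniform integrability and independence, the second expectation is $2v\,\e[F_\kappa(1-W)^2]+o(v)$. This equals $2v/3+o(v)$, because $F_\kappa(1-V_\kappa)$ is uniform. Altogether,
\[
\sigma^2=q\,\e[G_\kappa(V_\kappa)^2]+v/3+o(v).
\]
Dividing by $(1-q)(v+q)$ completes the proof.
\end{proof}

The factor $1/3$ resembles the factor $2/3$ found by Nazarathy and Weiss~\cite{nw} for the output of a balanced queue with a large finite buffer. It applies in particular to Erlang preparation times with many phases.

\begin{corollary}
Let the preparation time be Erlang with $N$ phases of rate $\mu$. Let the service time be independent of it, with a fixed distribution of finite variance. Then, as $N\to\infty$,
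\[
\var[W]\sim\frac{N^2}{12\mu^2},\qquad\sigma^2\sim\frac N{3\mu^2}.
\]
\end{corollary}

\begin{proof}
Since $|Y-B|\le A$, we have $\e[Y]\sim N/\mu$ and $\var[Y]\sim N/\mu^2$, and $(Y-\e[Y])^2/N$ is uniformly integrable. Apply Theorem~\ref{th:limit} to $Y/\e[Y]$, with $q=0$.
\end{proof}

\subsection{Sharpness of the bounds}\label{ss:sharp}
\begin{proof}[End of the proof of Theorem~\ref{th:bounds}]
First let $\p[Y=1]=p=1-\p[Y=0]$, with $0<p<1$. Then $\gamma^2=(1-p)/p$, which takes every positive value. The stationary process lives on $\{0,1\}$. It moves from $0$ to $1$ with probability $p$, and from $1$ to $0$ with probability one. Hence $m=p/(1+p)$ and $c(k)=(-p)^kp/(1+p)^2$, so that
\[
\frac{\var[W]}{\sigma^2}=\frac{1+p}{1-p}=1+\frac2{\gamma^2},\qquad
\sum_{k=1}^\infty c(k)=-\frac{m^2}{1+p},\qquad
\frac{\sigma^2}{\var[Y]}=\frac1{(1+p)^3}.
\]
Thus the upper bound in \eqref{b3} is attained. Letting $p\downarrow0$ settles the lower bound in \eqref{b1} and the upper bound in \eqref{b2}.

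Next let $Y_\circ=1\pm\sqrt v$ with equal probabilities, and mark the quantities of this model by $\circ$. By Theorem~\ref{th:limit} and \eqref{delta}, as $v\downarrow0$,
\begin{equation}\label{circ}
m_\circ\to\tfrac12,\qquad\Delta_\circ\to\e[(U_2-\tfrac12)^2]=\tfrac1{12}.
\end{equation}
This settles the upper bound in \eqref{b1}.

For the lower bound in \eqref{b3}, fix $\gamma>0$ and $0<v<\min\{1,\gamma^2\}$. Let $Y_M$ equal $M$ with probability $\theta=t/M^2$, and $Y_\circ$ otherwise. As $M\to\infty$, its squared coefficient of variation tends to $v+t$, uniformly for bounded $t$. By continuity we can choose $t=t_M\to\gamma^2-v$ so that, for large $M$, the coefficient of variation is exactly $\gamma$. We mark the quantities of this model by $M$.

The inputs of the two models can be coupled to agree for $k$ steps with probability at least $1-k\theta$. With $\ell$ and $\delta$ chosen for $Y_\circ$ as in Section~\ref{s:qual}, the total variation distance between the stationary distributions is therefore at most $k\theta+(1-\delta)^{\lfloor k/\ell\rfloor}$, for every $k$. Hence it tends to zero as $M\to\infty$.

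Since $\e[Y_M^2]$ is bounded, the tail of the steady-state waiting time is at most $C/x^2$, with $C$ independent of $M$. The tail of the minimum of two copies is then at most $C^2/x^4$. By dominated convergence, $m_M\to m_\circ$ and $\Delta_M\to\Delta_\circ$.

Finally, in $\sigma_M^2=\frac12\e[(G_M(Y_M-W)-G_M(Y'_M-W))^2]$ we keep only the event that exactly one of $Y_M$ and $Y_M'$ equals $M$. Jensen's inequality and the bounds $x-m_M\le G_M(x)\le x^+$ give, for large $M$,
\[
\sigma_M^2\ge\theta(1-\theta)(M-2m_M-1)^2\longrightarrow\gamma^2-v.
\]
Hence $\limsup_{M\to\infty}\Delta_M/\sigma_M^2\le\Delta_\circ/(\gamma^2-v)$. By \eqref{circ}, the right-hand side tends to $1/(12\gamma^2)$ as $v\downarrow0$.
\end{proof}

Two remarks conclude the paper.

\begin{remark}
We do not know the infimum of $\sigma^2/\var[Y]$ under \eqref{ass}, but Theorem~\ref{th:limit} bounds it from above. For $\kappa>0$, put $a=\kappa/2$, $h=\coth a$ and $t=\kappa(x-\frac12)$. Then $2\kappa G_\kappa(x)=t+a-h+\cosh t/\sinh a$ on $[0,1]$. Integrating its square against the density $\cosh t/(2\sinh a)$ on $[-a,a]$ gives
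\[
r(\kappa)=\frac{a^2(1+h^2)-ah(2+h^2)+h^2+4}{16a^2+8}.
\]
In particular, $r(6)=0.0922\ldots$. Together with \eqref{b2}, this places the infimum between $0.05$ and $0.093$.
\end{remark}

\begin{remark}
Let $H_n$ be the maximum weight of a matching in a path whose $n$ edges have i.i.d.\ weights $Y_1,\dots,Y_n$ satisfying \eqref{ass}. Then $H_n=\max\{H_{n-1},H_{n-2}+Y_n\}$, so the increments of $H_n$ follow \eqref{rec}. By the coupling in Section~\ref{s:qual}, $H_n$ differs from a sum of $n$ stationary waiting times by an amount that is bounded in mean square. Theorems~\ref{th:sum} and~\ref{th:bounds} therefore also give a formula and distribution-free bounds for $\lim_{n\to\infty}\var[H_n]/n$.
\end{remark}

\end{document}
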